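\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cC{\mathcal{C}}
\def\cX{\mathcal{X}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\err}{err}

\title{The Approximation Power of Deep Network Partitions:\\ The Cost of Subdivision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A deep network (DN) with max-affine units builds its input space partition by repeatedly subdividing power diagrams. We determine how much accuracy this construction gives up against a freely chosen power diagram. With $M$ regions in $[0,1]^D$, the best power diagram spline approximates $\|\bx\|^2$ with mean error of order $M^{-2/D}$. We prove that for DNs whose units have $R$ pieces the optimal error is of order
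\[
\sqrt{1+D/\log R}\;\,M^{-2/D}.
\]
Two layers attain it. Width cannot improve it, and depth can improve it by at most a factor of order $\sqrt{\log\log(4M^{1/D})}$. The lower bound holds for all weights and all strongly convex targets. We prove a corresponding law for the classification error of a spherical decision boundary. For both tasks we deduce that relative accuracy $\varepsilon$ takes ReLU networks with $L$ hidden layers width $\Theta(D\varepsilon^{-1/(2L)})$, with absolute constants, and takes $(\frac12+o(1))D\log_2(1/\varepsilon)$ units at unrestricted depth. For classification these two statements assume $\varepsilon\ge2^{-D}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Deep networks (DNs) are the standard tool for fitting functions of thousands of variables. Many of them are piecewise affine, and a common explanation of their success is that a modest number of units can create an enormous number of affine pieces. This explanation takes for granted that the pieces have useful shapes.

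The pieces have a precise description. A layer with convex, piecewise affine nonlinearities is a {\em max-affine spline operator} (MASO) \cite{spline}. Balestriero, Cosentino, Aazhang, and Baraniuk \cite{source} showed that such a layer partitions its input by a {\em power diagram} (PD), and that each further layer subdivides every existing region by another PD. They also pointed out that these PDs are special. Their regions are tied together, and the region of an input is found by a few small maximizations in place of one exponentially large search. {\em To know what exponentially many regions are worth, we need to know how much accuracy is lost by tying them together.}

Earlier geometric work counts the regions \cite{montufar,hanin,mrz} or their faces \cite{fan,gaines}. Representability is not the obstacle, since two hidden ReLU layers can compute every continuous piecewise affine function \cite{two}. The standard lower bounds for approximating a given curved function at arbitrary depth \cite{yarotsky,liang,safran,petersen} restrict the DN to a line, so they do not grow with the input dimension $D$. At a fixed relative accuracy they become trivial as $D\to\infty$.

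The closest result comes from convex geometry. Rademacher and Vempala \cite{rv} proved, by iterating a decomposition into cones, that $\|\bx\|^2$ has variance at least of order $D/\log D$ on a polytope of unit volume with polynomial diameter and polynomially many facets. Applied region by region, this anticipates the $L^2$ case of our regression bound for that target and for DNs of polynomial size, up to a logarithm. It does not cover DNs of unrestricted size. It also does not control classification error, which depends only on the thin part of each region that lies near the decision boundary. A related isoperimetric inequality for polytopes with few facets is proved in \cite{bbn}.

In this paper we bound the accuracy of every MASO DN in terms of its number of regions, and we give matching constructions. Our contributions cover fully connected, convolutional, and residual architectures with arbitrary weights:
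\begin{enumerate}
\item We prove that a DN partition has few faces of low codimension per region, whatever its width (Section~\ref{sec:faces}).
\item We decompose any polytope into segments along which a strongly convex function must be steep (Section~\ref{sec:segments}). From this we obtain the error attainable with $M$ regions (Section~\ref{sec:regions}). For ReLU DNs of any fixed depth it is larger than that of a free PD by a factor of order $\sqrt D$.
\item We find the optimal width at every depth up to an absolute constant, and the optimal number of units with its leading constant (Section~\ref{sec:width}).
\item We establish the same laws for a curved decision boundary (Section~\ref{sec:boundary}).
\end{enumerate}
All proofs are in the appendix. The letters $c,C$ denote positive absolute constants whose values may change.

\section{Background on Deep Networks and Their Partitions}
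\label{sec:back}

A {\em MASO DN} has units $z_1,\dots,z_N$, listed layer by layer in $L$ hidden layers. Each unit is the maximum of at most $R\ge2$ affine functions of the input $\bx\in\R^D$ and of the units in earlier layers. The output is an affine function of $\bx$ and the units. ReLU, leaky-ReLU, and absolute value have $R=2$, and max-pooling has $R$ equal to the window size. The {\em width} is the size of the largest layer.

The input space $\cX$ is a box, and is $[0,1]^D$ unless we say otherwise. We perform the subdivision of \cite{source} one unit at a time.

\begin{defn}
Let $\Omega_0=\{\cX\}$. On each polytope of $\Omega_{j-1}$ the unit $z_j$ is a maximum of at most $R$ affine functions of $\bx$. The maximal full-dimensional polytopes on which it is affine are the {\bf children} of that polytope, and all the children together form $\Omega_j$. The {\bf regions} of the DN are the members of $\Omega=\Omega_N$.
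\end{defn}

Every region counts, even if the output has the same affine formula on a neighboring one. The faces of the polytopes in $\Omega_j$ form a polyhedral complex. This follows by induction, because the subdivision induced on a face depends only on the restriction of the continuous function $z_j$ to that face. A region is its own face of codimension $0$.

For a DN with $L$ layers and at most $M$ regions, put
\begin{equation}
\lambda=\min\Big\{L,\;1+\frac{\log_2M}{D}\Big\}.
\label{eq:lambda}
\end{equation}
Depth will enter our lower bounds in terms of $M$ only through $\log\lambda$.

\section{Background on Power Diagrams and Spline Approximation}
\label{sec:pd}

A PD assigns $\bx$ to the index $r$ that minimizes the Laguerre distance $\|\bx-\mu_r\|^2-{\rm rad}_r$. PDs with at most $M$ cells are exactly the partitions defined by a maximum of $M$ affine functions \cite{aurenhammer}.

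We call a continuous function $g$ {\em strongly convex} if $g(\bx)-\|\bx\|^2$ is convex. The model case is $g(\bx)=\|\bx\|^2$. Its difference from an affine function is itself a Laguerre distance, so a region admits a good affine fit exactly when most of its volume lies near one sphere. In high dimension this depends strongly on shape. The smallest root mean square error is of order $1$ on a ball of unit volume and of order $\sqrt D$ on a unit cube. Free PDs do as well as balls.

\begin{prop}
\label{prop:free}
If $f$ is affine on each of $M$ convex polytopes that partition $[0,1]^D$, then $\int|f-g|\ge cM^{-2/D}$ for every strongly convex $g$. For $g(\bx)=\|\bx\|^2$ and $M\ge16^D$, some maximum $f$ of at most $M$ affine functions has $\|f-g\|_{L^2}\le CM^{-2/D}$.
\end{prop}

This is our benchmark. The analogous dimension-free upper bound for approximating a ball by polytopes is known \cite{lsw,kur}.

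\section{Faces of a MASO Deep Network Partition}
\label{sec:faces}

A polytope needs many faces to resemble a ball. A single DN region can have as many faces as we like. We show that the partition as a whole cannot.

\subsection{The Effect of One Unit}

\begin{defn}
A family $\cC\subseteq\Omega_j$ {\bf splits} the units $j_1<\dots<j_s\le j$ if it contains polytopes $\omega_b$, $b\in\{0,1\}^s$, with the following property. Whenever $b$ and $b'$ first differ at position $i$, the polytopes $\omega_b,\omega_{b'}$ have the same ancestor in $\Omega_{j_i-1}$ and different ancestors in $\Omega_{j_i}$. For nonempty $\cC$, the {\bf rank} $\rk\cC$ is the largest such $s$.
\end{defn}

Say that $\cC\subseteq\Omega_j$ {\em surrounds} a face of $\Omega_j$ if every member of $\Omega_j$ containing that face belongs to $\cC$.

\begin{lemma}
\label{lem:count}
For every nonempty $\cC\subseteq\Omega_j$ and $0<t\le1$,
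\[
\sum_{F\text{ surrounded by }\cC}t^{\codim F}\;\le\;3^D\,|\cC|\,(1+t)^{(R-1)\rk\cC}.
\]
\end{lemma}

The proof removes the last unit. It adapts the induction behind the density bound for one-inclusion graphs \cite{hlw}, and splitting is a version of order shattering \cite{ars}. For hyperplane arrangements, face numbers are bounded in terms of the number of regions in \cite{fukuda}. We need no genericity assumption.

\subsection{The Entire Network}

\begin{lemma}
\label{lem:rank}
$\rk\Omega\le\min\{\log_2|\Omega|,\;3RLD\}$.
\end{lemma}

\begin{thm}
\label{thm:faces}
Let a MASO DN have at most $M$ regions in a box $\cX$. If $k\le D/\log_2(R\lambda)$, then its partition has at most $250^DM$ faces of codimension at most $k$.
\end{thm}

Errors scale like $M^{-2/D}$, so the factor $250^D$ will cost only an absolute constant.

\section{Approximation Power of a MASO Deep Network Partition}
\label{sec:approx}

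\subsection{Segment Decomposition of a Region}
\label{sec:segments}

The next lemma writes the uniform distribution on a polytope as a mixture of distributions on segments. A strongly convex function is steep along these segments, except near the centroids of faces. The construction begins with the iterated cones of \cite{rv}. The conclusion is pointwise, and its exceptional probability is proportional to a tail probability. This is what will let us treat decision boundaries.

\begin{lemma}
\label{lem:segment}
Let $P\subset\R^D$ be a full-dimensional polytope and $0\le k<D$. Let $\rho(\bx)$ be the distance from $\bx$ to the nearest centroid of a face of $P$ of codimension at most $k$. There are random points $Y,Z\in P$ and a variable $\tau\sim{\rm Beta}(k+1,D-k)$, independent of $(Y,Z)$, such that
\[
X=\tau Z+(1-\tau)Y
\]
is uniform on $P$ and the following holds. Let $\Psi$ be strongly convex on $P$, let $a\in\R$, and put $\psi(s)=\Psi(sZ+(1-s)Y)$. Outside an event of probability at most $3\Pr(\Psi(X)>a)$, we have $\psi(1)\le a$ and
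\begin{equation}
\psi(s)-\psi(\tau)\ge\frac{\tau-s}{1-\tau}\Big(\psi(\tau)-a+\frac{(1-\tau)^2\rho(X)^2}{4}\Big)
\qquad(0\le s\le\tau).
\label{eq:steep}
\end{equation}
\end{lemma}

For $k<D/2$ the variable $\tau$ fluctuates on the scale $\sqrt{k+1}/D$, so $\Psi$ fluctuates by at least about $\sqrt{k+1}\,\rho^2/D$.

\begin{prop}
\label{prop:poly}
Let $0\le k\le(D-1)/2$. Consider finitely many full-dimensional polytopes with disjoint interiors and total volume $V$, having altogether at most $\Phi$ distinct faces of codimension at most $k$. If $\Psi$ is strongly convex on each of them, then the mean of $|\Psi|$ over their union is at least
\[
c\sqrt{k+1}\,(V/\Phi)^{2/D}.
\]
\end{prop}

\subsection{Error and Number of Regions}
\label{sec:regions}

Combining Theorem~\ref{thm:faces} with Proposition~\ref{prop:poly} gives the lower bound in our first main result.

\begin{thm}
\label{thm:main}
\leavevmode
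\begin{enumerate}
\item[(a)] Let a MASO DN with $R$-piece units, of any width and depth, have at most $M$ regions in $[0,1]^D$. For every strongly convex $g$ and every $f$ that is affine on each region, continuous or not,
\begin{equation}
\int_{[0,1]^D}|f-g|\;\ge\;c\,\sqrt{1+\frac{D}{\log(R\lambda)}}\;M^{-2/D}.
\label{eq:main}
\end{equation}
\item[(b)] Let $g(\bx)=\|\bx\|^2$, $R\ge2$, and $M\ge64^D$. Some MASO DN with two hidden layers, $R$-piece units, and at most $M$ regions has an output $f$ with
\[
\|f-g\|_{L^2}\;\le\;C\,\sqrt{1+\frac{D}{\log R}}\;M^{-2/D}.
\]
\end{enumerate}
\end{thm}

The two bounds agree up to a constant when the depth is bounded, when $M^{1/D}$ is bounded, and more generally when $\lambda\le R^{O(1)}$. In all cases their ratio is $O\big(\sqrt{\log\log(4M^{1/D})}\big)$.

The DN in (b) folds the cube with its first layer. Its second layer splits the coordinates into blocks of about $\log R$ and applies one Voronoi diagram to each block, as in product quantization \cite{pq}. Part (a) says that no other arrangement of units does substantially better. The value of a region is thus set by the nonlinearity.

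\begin{cor}
\label{cor:regions}
Let $M\ge16^D$. A ReLU DN with $L$ hidden layers that approximates $\|\bx\|^2$ in $L^1$ as well as the best maximum of $M$ affine functions has at least $M\,(cD/\log(2L))^{D/4}$ regions.
\end{cor}

The dependence on depth disappears entirely when no region is unusually long.

\begin{prop}
\label{prop:diam}
If all regions have diameter at most $\kappa\sqrt D\,M^{-1/D}$, where $\kappa\ge1$, then \eqref{eq:main} holds with $1+\log_2\kappa$ in place of $\lambda$.
\end{prop}

A regular grid has $\kappa=1$, and the DN of Theorem~\ref{thm:main}(b) has $\kappa\le96$.

\subsection{Error, Width, and Number of Units}
\label{sec:width}

A constant function already approximates $\|\bx\|^2$ on the cube with error of order $\sqrt D$. We therefore say that $f$ has {\em relative accuracy} $\varepsilon$ if $\int|f-g|\le\varepsilon\sqrt D$.

\begin{thm}
\label{thm:width}
Let $g(\bx)=\|\bx\|^2$ and $0<\varepsilon<1$.
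\begin{enumerate}
\item[(a)] The least $n\ge D$ for which a ReLU DN with $L$ hidden layers and width at most $n$ reaches relative accuracy $\varepsilon$ satisfies
\[
c\,D\,\varepsilon^{-1/(2L)}\le n\le C\,D\,\varepsilon^{-1/(2L)}.
\]
The upper bound needs no skip connections.
\item[(b)] The least number $N$ of units of a ReLU DN of any depth that reaches relative accuracy $\varepsilon$ satisfies
\[
\tfrac12\log_2\tfrac1\varepsilon-C\log\log\log\tfrac{100}{\varepsilon}\;\le\;\frac ND\;\le\;\tfrac12\log_2\tfrac1\varepsilon+C.
\]
\end{enumerate}
The lower bounds hold for every strongly convex $g$ and all two-piece units.
\end{thm}

This is a direct sum theorem. Although every unit may read every coordinate, approximating a sum of $D$ squares costs $D$ times as much as approximating one. In particular, Yarotsky's construction \cite{yarotsky}, applied to each coordinate, is asymptotically optimal in every dimension.

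\section{Approximation Power of a Deep Network Decision Boundary}
\label{sec:boundary}

A DN decision boundary is flat inside each region, and all of its curvature sits in the dihedral angles between regions \cite{source}. We now ask how well it can follow a boundary that curves in every direction. Take inputs uniform on $[0,1]^D$ and the class
\[
\mathcal B=\{\bx\in[0,1]^D:\|\bx\|^2\le D/3\},
\]
whose probability tends to $1/2$. A {\em DN classifier} predicts this class on a union $U$ of regions, and its error is $\err=\vol(U\triangle\mathcal B)$. Thresholding an output $f$ is a special case. One appends the unit $\max\{f,0\}$, which adds one layer and at most doubles the number of regions.

\begin{thm}
\label{thm:class}
Let $D\ge3$.
\begin{enumerate}
\item[(a)] Every DN classifier with $R$-piece units, at most $M$ regions, and $R\lambda\le2^D$ has
\[
\err\ge\frac{c}{\sqrt{\log(R\lambda)}}\;M^{-2/(D-1)}.
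\]
\item[(b)] For $R\ge2$ and $M\ge64^D$, some DN classifier with three layers, $R$-piece units, and at most $M$ regions has
\[
\err\le C\,\sqrt{\frac1D+\frac1{\log R}}\;M^{-2/D}.
\]
\end{enumerate}
\end{thm}

The two powers of $M$ differ by a factor of at most $8$ when $M\le2^{D^2}$. Units with $R=2^D$ pieces thus beat ReLU DNs of any fixed depth by a factor of order $\sqrt D$ in this range, as in regression.

Theorem~\ref{thm:class} does not follow from Theorem~\ref{thm:main}, since a classifier need not approximate $\|\bx\|^2$ anywhere. The proof shows that regions cannot fill the inner side of the sphere without spilling across it.

\begin{cor}
\label{cor:class}
Let $D\ge3$ and $2^{-D}\le\varepsilon<1$. Both parts of Theorem~\ref{thm:width} remain true when relative accuracy $\varepsilon$ is replaced by the requirement that thresholding the output gives $\err\le\varepsilon$.
\end{cor}

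\section{Conclusions}
\label{sec:conc}

The subdivision that makes a DN partition cheap to search also limits its number of faces, and this limits how closely its regions can follow curvature. The resulting loss against a free power diagram is of order $\sqrt{1+D/\log R}$, up to a slowly growing depth factor, for regression and for classification. The same geometry determines the optimal width and size of ReLU DNs for both tasks.

Two questions remain open. We do not know whether $\lambda$ can be removed from \eqref{eq:main} without a diameter assumption. We also have not matched the exponent $2/(D-1)$ of Theorem~\ref{thm:class}(a) for $M>2^{D^2}$.

\appendix

\section{Additional Background}
\label{app:facts}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] The volume $v_D$ of the unit ball satisfies $(4/D)^{D/2}\le v_D\le(2\pi e/D)^{D/2}$.
\item[(F2)] For $n\ge D$, an arrangement of at most $n$ hyperplanes in $\R^D$ has at most $(en/D)^D$ cells.
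\item[(F3)] A closed half-space containing the centroid of a convex body contains at least the fraction $1/e>1/3$ of its volume \cite{grunbaum}.
\item[(F4)] A log-concave probability density on $\R$ with standard deviation $\sigma$ is bounded by $1/\sigma$ \cite{lv}.
\item[(F5)] Let $p_D$ be the density of $\|X\|^2-D/3$ for $X$ uniform on $[0,1]^D$, $D\ge3$. There are absolute constants $c_1,C_1>0$ such that $p_D\le C_1/\sqrt D$ everywhere and $p_D\ge c_1/\sqrt D$ on $[-\sqrt D/4,0]$.
\end{enumerate}
For (F5), recall the local limit theorem \cite[Ch.~VII]{petrov}. If some partial sum of i.i.d.\ variables with finite positive variance has a bounded density, then the densities of the standardized sums converge uniformly to the Gaussian density. The density of $X_1^2+X_2^2$ is at most $\pi/4$, so (F5) holds for large $D$. For each remaining $D$, the density of $\|X\|^2$ is bounded, and it is continuous and positive on $(0,D)$.

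\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:count}: Surrounded Faces}

Write $S(\cC)$ for the sum in the lemma, with $S(\emptyset)=0$. We use induction on $j$. For $j=0$ the box has $3^D$ nonempty faces.

Let $j\ge1$. For $1\le i\le R$, let $\cC_i\subseteq\Omega_{j-1}$ consist of the polytopes with at least $i$ children in $\cC$. Then $\sum_i|\cC_i|=|\cC|$. Replacing each polytope of a splitting family by one child in $\cC$ shows that $\rk\cC_1\le\rk\cC$. Replacing it by two children shows that $\rk\cC_i\le\rk\cC-1$ when $i\ge2$ and $\cC_i\ne\emptyset$.

Fix a face $G$ of $\Omega_{j-1}$. The unit $z_j$ subdivides $G$ into polytopes $G_1,G_2,\dots$ of the same dimension as $G$. On these it equals distinct affine functions $l_1,l_2,\dots$ on the affine hull of $G$. Let $q$ of the $G_a$ be surrounded by $\cC$.

Consider a face $F$ of $\Omega_j$ whose relative interior lies in that of $G$, with $\dim G-\dim F=r$. Near a relative interior point, $F$ is the locus in $G$ where all the $l_a$ with $G_a\supseteq F$ agree. Some $r+1$ of these functions already define that locus. The intersection of the corresponding $G_a$ is a face that contains $F$ and has the same dimension, so it equals $F$. If $F$ is surrounded, then so is every $G_a\supseteq F$. Hence at most $\binom q{r+1}$ such faces are surrounded. Their total contribution to $S(\cC)$, over all $r$, is at most
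\[
t^{\codim G}\sum_{r\ge0}\binom q{r+1}t^r=t^{\codim G}\sum_{i=1}^q(1+t)^{i-1}.
\]

Now let $P\in\Omega_{j-1}$ contain $G$. Each surrounded $G_a$ lies in a child of $P$, and that child belongs to $\cC$. Different $G_a$ lie in different children, because $z_j$ is affine on a child. So $P$ has at least $q$ children in $\cC$. This shows that $\cC_1,\dots,\cC_q$ all surround $G$.

The relative interior of each face of $\Omega_j$ lies in that of exactly one $G$. Summing over $G$ and using the induction hypothesis,
\[
S(\cC)\le\sum_{i=1}^R(1+t)^{i-1}S(\cC_i)
\le3^D\sum_{i:\,\cC_i\neq\emptyset}|\cC_i|(1+t)^{i-1+(R-1)\rk\cC_i}
\le3^D|\cC|(1+t)^{(R-1)\rk\cC}.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:rank} and Theorem~\ref{thm:faces}: Number of Faces}

A family that splits $s$ units has at least $2^s$ members, so $\rk\Omega\le\log_2|\Omega|$.

For the other bound, suppose that $s\ge D$ of the split units lie in one layer. Fix the bits of $b$ at all other positions. The resulting $2^s$ regions lie in one polytope $P$ of the partition made by the earlier layers. On $P$, each of the $s$ units is a maximum of at most $R$ affine functions of $\bx$. Any two of our regions lie on opposite sides of a hyperplane on which two pieces of one of these units agree. There are at most $sR^2/2$ such hyperplanes. With $u=s/D$, fact (F2) gives $2^u\le euR^2/2$. This fails for $u\ge3R$, since $2^u/u$ increases there and $8^R>\frac32eR^3$ for $R\ge2$. So each layer contains at most $3RD$ split units, which proves Lemma~\ref{lem:rank}.

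It follows that $(R-1)\rk\Omega\le3R^2\lambda D$. The family $\Omega$ surrounds every face. By Lemma~\ref{lem:count} with $t=1/(R^2\lambda)$, the number of faces of codimension at most $k$ is at most
\[
t^{-k}\,3^DM(1+t)^{3R^2\lambda D}\le(R\lambda)^{2k}\,3^De^{3D}M\le(12e^3)^DM\le250^DM.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:segment}: Segment Decomposition}

\paragraph{Construction.}
Choose a random chain of faces $P=F_0\supset F_1\supset\dots\supset F_{k+1}$ as follows. Given $F_j$, with centroid $c_j$, choose a facet $F_{j+1}$ of $F_j$ with probability proportional to the volume of the pyramid with apex $c_j$ and base $F_{j+1}$. Let $Y$ be uniform on $F_{k+1}$. Independently of these choices, take independent $T_0,\dots,T_k$, where $T_j$ has density $(D-j)t^{D-j-1}$ on $(0,1)$. Define
\[
Y_{k+1}=Y,\qquad Y_j=c_j+T_j(Y_{j+1}-c_j),\qquad X=Y_0.
\]
The pyramids tile $F_j$, which has dimension $D-j$. Backward induction therefore shows that $Y_j$ is uniform on $F_j$, conditionally on
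\[
\mathcal G_j=\sigma(F_0,\dots,F_j,T_0,\dots,T_{j-1}).
\]
In particular, $X$ is uniform on $P$.

Put $W_{-1}=1$, $W_j=T_0\cdots T_j$, and $w_j=W_{j-1}-W_j$. Then $X=\sum_{j\le k}w_jc_j+W_kY$. Since $1-T_j\sim{\rm Beta}(1,D-j)$, the vector $(w_0,\dots,w_k,W_k)$ is the stick-breaking representation of the Dirichlet law with parameters $(1,\dots,1,D-k)$. Hence $\tau=1-W_k$ has law ${\rm Beta}(k+1,D-k)$ and is independent of $(w_0,\dots,w_k)/\tau$. Set $Z=\sum_{j\le k}w_jc_j/\tau$. Then $X=\tau Z+(1-\tau)Y$, and $\tau$ is independent of $(Y,Z)$.

\paragraph{Conditional centroids.}
Put $c_{k+1}=Y$ and
\[
m_j=\sum_{i<j}w_ic_i+W_{j-1}c_j\qquad(0\le j\le k+1).
\]
Then $m_{k+1}=X$. For $j\le k$, conditionally on $\mathcal G_j$, the point $X=\sum_{i<j}w_ic_i+W_{j-1}Y_j$ is uniform on a polytope with centroid $m_j$.

Define the weights
\[
b_i=\frac{1-\tau}{\tau}\Big(\frac1{W_i}-\frac1{W_{i-1}}\Big)\ge0\qquad(0\le i\le k),
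\]
which sum to $1$. We have $c_0=m_0$ and $c_j-c_{j-1}=(m_j-m_{j-1})/W_{j-1}$. Summation by parts gives
\begin{equation}
c_j-X=\frac{m_j-X}{W_{j-1}}-\frac{\tau}{1-\tau}\sum_{i<j}b_i(m_i-X).
\label{eq:parts}
\end{equation}
Take $j=k+1$ and compare with $Y-X=-\frac{\tau}{1-\tau}(Z-X)$. This yields
\begin{equation}
Z=\sum_{i\le k}b_im_i.
\label{eq:Z}
\end{equation}
Next let $r^2=\sum_{i\le k}b_i\|m_i-X\|^2$, and choose $j\le k$ with $\|m_j-X\|\le r$. Since $W_{j-1}\ge1-\tau$, equation \eqref{eq:parts} gives $\|c_j-X\|\le2r/(1-\tau)$. Therefore
\begin{equation}
r^2\ge(1-\tau)^2\rho(X)^2/4.
\label{eq:r}
\end{equation}

\paragraph{The exceptional event.}
Suppose that $\Psi(m_j)>a$, where $j\le k$. The convex set $\{\Psi\le a\}$ then misses the centroid of the polytope on which $X$ is conditionally uniform. Separation within its affine hull and (F3) give $\Pr(\Psi(X)>a\mid\mathcal G_j)\ge1/3$. The event that $j$ is the first index with $\Psi(m_j)>a$ belongs to $\mathcal G_j$. Summing over these disjoint events,
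\[
\Pr\big(\Psi(m_j)>a\text{ for some }j\le k\big)\le3\Pr(\Psi(X)>a).
\]

Outside this event, \eqref{eq:Z} gives $\psi(1)=\Psi(Z)\le a$. Almost surely $X$ is interior to $P$, so strong convexity provides a vector $\xi$ with
\[
\Psi(\by)\ge\Psi(X)+\langle\xi,\by-X\rangle+\|\by-X\|^2\qquad(\by\in P).
\]
Take $\by=m_i$ and average with the weights $b_i$. This gives $\langle\xi,X-Z\rangle\ge\Psi(X)-a+r^2$. Then take $\by=sZ+(1-s)Y=X+\frac{\tau-s}{1-\tau}(X-Z)$ and use \eqref{eq:r} to obtain \eqref{eq:steep}. \qed

\subsection{Proof of Proposition~\ref{prop:poly}: Polytopes with Few Faces}

Choose one of the polytopes with probability proportional to its volume and apply Lemma~\ref{lem:segment} to it. Then $X$ is uniform on the union. Let $\tau'$ be an independent copy of $\tau$. The point $\tau'Z+(1-\tau')Y$ is also uniform, so $\psi(\tau')$ has the same law as $\psi(\tau)=\Psi(X)$.

Since $k+1\le D-k$, we have $\Pr(\tau\le1/2)\ge1/2$. The variance of $\tau$ is
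\[
\sigma^2=\frac{(k+1)(D-k)}{(D+1)^2(D+2)}\ge\frac{k+1}{12D^2}.
\]
Put $\delta=\sigma/16$. By (F4), $\Pr(|\tau-\tau'|\le\delta)\le1/8$. Both variables are at most $1/2$ with probability at least $1/4$. By symmetry,
\begin{equation}
\Pr\big(\tau\le\tfrac12,\ \tau-\tau'>\delta\big)\ge\tfrac1{16}.
\label{eq:spread}
\end{equation}

A union bound over the centroids gives $\Pr(\rho(X)<\rho_0)\le\Phi v_D\rho_0^D/V$. By (F1), this is at most $1/200$ for $\rho_0=c\sqrt D(V/\Phi)^{1/D}$ with $c$ small enough.

Let $a=200\,\E|\Psi(X)|$. Each of the events $|\psi(\tau)|>a$ and $|\psi(\tau')|>a$ has probability at most $1/200$. The exceptional event of Lemma~\ref{lem:segment} has probability at most $3/200$. Since $6/200<1/16$, some outcome in \eqref{eq:spread} avoids these three events and has $\rho(X)\ge\rho_0$. For that outcome, \eqref{eq:steep} with $s=\tau'$ gives
\[
2a\ge\frac{\tau-\tau'}{1-\tau}\Big(\frac{\rho_0^2}{16}-2a\Big).
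\]
Either $a\ge\rho_0^2/64$, or the bracket is at least $\rho_0^2/32$. In both cases $a\ge\delta\rho_0^2/64\ge c\sqrt{k+1}(V/\Phi)^{2/D}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:diam}: Regression Lower Bounds}

Set
\begin{equation}
k=\Big\lfloor\min\Big\{\frac{D}{\log_2(R\lambda)},\frac{D-1}2\Big\}\Big\rfloor.
\label{eq:k}
\end{equation}
Then $k+1\ge c\,(1+D/\log(R\lambda))$. The function $\Psi=g-f$ is strongly convex on each region. By Theorem~\ref{thm:faces}, Proposition~\ref{prop:poly} applies with $V=1$ and $\Phi=250^DM$. This proves \eqref{eq:main}.

For Proposition~\ref{prop:diam}, cut $[0,1]^D$ into boxes by a uniformly shifted grid of side $s=\kappa M^{-1/D}$. If a grid cube meets a given region, its center lies within $\frac32s\sqrt D$ of a fixed point of that region. By (F1), the expected number of such cubes is at most $7^D$. So for some shift, the numbers $M_Q$ of regions in the boxes $Q$ satisfy $\sum_QM_Q\le7^DM$.

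At most $M(2\kappa)^{-D}$ boxes have $M_Q>(14\kappa)^D$, and their total volume is at most $2^{-D}$. Discard them. In each remaining box the parameter \eqref{eq:lambda} is at most $\lambda'=1+\log_2(14\kappa)$. Define $k$ by \eqref{eq:k} with $\lambda'$, and apply Theorem~\ref{thm:faces} in each of these boxes. Proposition~\ref{prop:poly} then applies with $V\ge1/2$ and $\Phi=1750^DM$. Finally, $\lambda'\le5(1+\log_2\kappa)$. \qed

\subsection{Proof of Theorem~\ref{thm:class}(a): Decision Boundary Lower Bound}

We first record a property of the beta distribution. A short interval either has mass comparable to the interval on its left, or is followed on its right by superlinear growth of mass.

\begin{lemma}
\label{lem:beta}
Let $1\le k\le(D-1)/2$ and let $\beta$ be the law ${\rm Beta}(k+1,D-k)$, viewed as a measure on $\R$. If $K\ge1$, $0<\ell\le\sqrt k/(200KD)$, and $0<t\le1$, then
\[
\beta([t-\ell,t])\le3\,\beta([t-2\ell,t-\ell])+3K^{-3/2}\beta([t,t+K\ell]).
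\]
\end{lemma}

\begin{proof}
Let $p$ be the density, which is log-concave, and put
\[
H(s)=\frac{s\,p'(s)}{p(s)}=k-\frac{(D-k-1)s}{1-s}.
\]
We have $H\ge k/2$ on $(0,k/(4D)]$, $H\le0$ on $[1/2,1)$, and $|H'|\le16D$ on $(0,3/4]$. Put $s_0=t-2\ell$.

If $s_0\ge\ell$ and $H(s_0)\le s_0/\ell$, then $p'/p\le1/\ell$ to the right of $s_0$. Hence $p(s)\le e\,p(s-\ell)$ on $[t-\ell,t]$, and the first term suffices.

In the remaining cases, put $o=\max\{0,t-3\ell\}$. We claim that
\begin{equation}
\frac{p'(s)}{p(s)}\ge\frac1{2(s-o)}\qquad\text{for }\max\{0,t-\ell\}<s\le t+K\ell.
\label{eq:growth}
\end{equation}
If $s_0<\ell$, then $o=0$ and $t+K\ell\le4K\ell\le k/(4D)$. So $H\ge1/2$ on this range, as required.

Otherwise $s_0\ge\ell$ and $H(s_0)>s_0/\ell$, which forces $s_0<1/2$. Moreover $H(s_0)\ge\sqrt k/2$. This is clear if $s_0\le k/(4D)$, and otherwise it follows from $s_0/\ell\ge50\sqrt k$. The interval $[s_0,t+K\ell]$ has length at most $3K\ell$ and lies in $(0,3/4]$. On it, $H$ drops by at most $48DK\ell\le\sqrt k/4\le H(s_0)/2$. Thus
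\[
\frac{p'(s)}{p(s)}\ge\frac{s_0}{2\ell s}\ge\frac1{2(s-s_0+\ell)}=\frac1{2(s-o)},
\]
where the second inequality is equivalent to $(s_0-\ell)(s-s_0)\ge0$. This proves \eqref{eq:growth}.

By \eqref{eq:growth}, $p$ increases on that range, so $\beta([t-\ell,t])\le\ell p(t)$. Since $t-o\le3\ell$, it also gives $p(t+u)\ge p(t)\sqrt{u/(3\ell)}$ for $0\le u\le K\ell$. Integrating, $\beta([t,t+K\ell])\ge\ell p(t)K^{3/2}/3$, and the second term suffices.
\end{proof}

\paragraph{Setting.}
Take $k$ from \eqref{eq:k}. The hypotheses $D\ge3$ and $R\lambda\le2^D$ give $k\ge1$ and $k\ge cD/\log(R\lambda)$. Let $\Psi(\bx)=\|\bx\|^2-D/3$. Choose a region with probability equal to its volume and apply Lemma~\ref{lem:segment} in it. For an event $A$, let $\nu(A)$ be the probability that $A$ occurs and the chosen region belongs to $U$. Then $\nu(\Psi(X)>0)\le\err$. More generally, (F5) gives
\begin{equation}
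\nu(\Psi(X)\ge-u)\le\err+C_1u/\sqrt D\qquad(u\ge0).
\label{eq:tail}
\end{equation}

Fix absolute constants $0<\gamma\le1/2$ and $K\ge1$ with $10\gamma C_1\le c_1/4$ and $6C_1K^{-1/2}\le c_1/4$. For an absolute constant $0<c_2\le1$ chosen below, set
\[
\rho_0=c_2\sqrt D\,M^{-1/(D-1)},\qquad
\Gamma=\frac{\gamma^2\rho_0^2}8,\qquad
\eta=\frac{\Gamma\sqrt k}{200KD},\qquad
\alpha=\frac{\eta}{\sqrt D}.
\]
Then $\eta\le\Gamma$ and $\eta\le\sqrt D/4$. Consider the shell $S=\{\bx\in[0,1]^D:-\eta<\Psi(\bx)\le0\}\subseteq\mathcal B$. By (F5),
\begin{equation}
\nu(X\in S)\ge c_1\alpha-\err.
\label{eq:shell}
\end{equation}
We bound the same quantity from above by covering the event $X\in S$ with four events.

\paragraph{(i) The exceptional event.}
The exceptional event of Lemma~\ref{lem:segment} for $a=0$ has $\nu$-measure at most $3\err$.

\paragraph{(ii) Points with $\rho(X)<\rho_0$.}
The part of a sphere inside a ball of radius $\rho_0$ lies on the boundary of a convex subset of that ball. Its area is therefore at most $Dv_D\rho_0^{D-1}\le(C\rho_0/\sqrt D)^{D-1}$. The shell has radial thickness at most $\eta/\sqrt{D/3}\le2\alpha$. By Theorem~\ref{thm:faces}, these points contribute at most
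\[
2\alpha\cdot250^DM\,(C\rho_0/\sqrt D)^{D-1}=2\alpha\cdot250^D(Cc_2)^{D-1}.
\]
We choose $c_2$ so that this is at most $c_1\alpha/4$ for all $D\ge3$.

\paragraph{(iii) Points with $\tau>1-\gamma$.}
Here $\psi(\tau)>-\eta$. By convexity, either $\psi(1)>-\eta$, or $\psi>-\eta$ on all of $[0,1-\gamma]$. Both alternatives depend only on the region and on $(Y,Z)$, so they are independent of $\tau$.

Put $m=\nu(\Psi(X)>-\eta)$. The first alternative has $\nu$-measure at most $3m$, by Lemma~\ref{lem:segment} with $a=-\eta$. The second has $\nu$-measure at most $2m$, because $\Pr(\tau\le1-\gamma)\ge1/2$. The density of $\tau$ is nonincreasing on $[1/2,1]$, so $\Pr(\tau>1-\gamma)\le2\gamma$. By \eqref{eq:tail}, these points contribute at most
\[
10\gamma m\le5\err+c_1\alpha/4.
\]

\paragraph{(iv) All other points.}
Let $s\uparrow\tau$ in \eqref{eq:steep} with $a=0$. This gives $-\psi'(\tau)\ge\gamma^2\rho_0^2/4-\eta\ge\Gamma$. So $\tau$ belongs to the set
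\[
I=\{s\in(0,1):-\eta<\psi(s)\le0,\ \psi'(s)\le-\Gamma\},
\]
which depends only on $(Y,Z)$. Suppose that $I\ne\emptyset$, and put $t=\sup I$ and $\ell=\eta/|\psi'(t)|$. Then $\ell\le\eta/\Gamma=\sqrt k/(200KD)$. The tangent line at $t$ gives
\[
\psi(s)\ge-\eta+\eta\,(t-s)/\ell\qquad(0\le s\le1).
\]
Hence $\psi>0$ to the left of $t-\ell$, so that $I\subseteq[t-\ell,t]$. Also $\psi\ge-2K\eta$ up to $t+K\ell$. Lemma~\ref{lem:beta} yields
\[
\beta(I)\le3\,\beta(\psi>0)+3K^{-3/2}\beta(\psi\ge-2K\eta).
\]
Average over the regions in $U$ and over $(Y,Z)$. By \eqref{eq:tail}, these points contribute at most
\[
3\err+3K^{-3/2}(\err+2C_1K\alpha)\le6\err+c_1\alpha/4.
\]

\paragraph{Conclusion.}
Adding the four bounds and comparing with \eqref{eq:shell} gives $15\err\ge c_1\alpha/4$. Since $\alpha=c\sqrt{k/D}\,M^{-2/(D-1)}$, the claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:free} and Theorems~\ref{thm:main}(b),~\ref{thm:class}(b): Constructions}

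One observation turns each of our random constructions into both a regressor and a classifier.

\begin{lemma}
\label{lem:transfer}
Let $g(\bx)=\|\bx\|^2$, and let $f$ be a random function with $\E(f(\bx)-g(\bx))^2\le\sigma^2$ for every $\bx\in[0,1]^D$. Then some realization has $\|f-g\|_{L^2}\le\sigma$. If $D\ge3$, then for some realization the set $U=\{f\le D/3\}$ has $\err\le4C_1\sigma/\sqrt D$.
\end{lemma}

\begin{proof}
The first claim follows from Fubini's theorem. For the second, a point with $g(\bx)-D/3=u$ is misclassified with probability at most $\min\{1,\sigma^2/u^2\}$. This function of $u$ has integral $4\sigma$, and (F5) applies.
\end{proof}

\begin{lemma}
\label{lem:block}
For each integer $b\ge1$ and real $s\ge1$ there is a random maximum $\varphi$ of at most $(16s)^b$ affine functions such that $\E(\varphi(\bx)-\|\bx\|^2)^2\le C$ for every $\bx\in[0,s]^b$.
\end{lemma}

\begin{proof}
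Take a Poisson process of unit intensity in the ball of radius $\frac32s\sqrt b$ about the center of the cube. Add one independent uniform point of the cube. By (F1), the expected number of points is at most $(8s)^b$. Let $\delta(\bx)$ be the distance to the nearest point. Then
\[
\varphi(\bx)=\|\bx\|^2-\delta(\bx)^2+v_b^{-2/b}
\]
is a maximum of affine functions, one for each point.

Fix $\bx$ in the cube and put $V=v_b\delta(\bx)^b$. A union bound gives $\Pr(V\le v)\le2v$. We always have $\delta(\bx)\le s\sqrt b$, and the ball of that radius about $\bx$ lies in the support of the process. Hence $\Pr(V>v)\le e^{-v}$. By (F1),
\[
\big|\varphi(\bx)-\|\bx\|^2\big|=v_b^{-2/b}\,|V^{2/b}-1|\le\frac b4\cdot\frac2b\,|\log V|\max\{1,V^2\}.
\]
The two tail bounds show that the right side has second moment at most $C$. Finally, condition on having at most $(16s)^b$ points. This event has probability at least $1/2$, so the second moment at most doubles.
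\end{proof}

\paragraph{Free power diagrams.}
The lower bound in Proposition~\ref{prop:free} is Proposition~\ref{prop:poly} with $k=0$. For the upper bound, take $b=D$, $s=M^{1/D}/16$, and $f(\bx)=s^{-2}\varphi(s\bx)$, and apply Lemma~\ref{lem:transfer}. Comparing this upper bound with \eqref{eq:main} proves Corollary~\ref{cor:regions}.

\paragraph{Two-layer DNs.}
Let $\Lambda(u)$ be the distance from $u$ to $2\mathbb Z$, applied to vectors coordinatewise. Both $\Lambda(u)$ and $u^2-\Lambda(u)^2$ are continuous and are affine between consecutive integers. Put $q=\lfloor M^{1/D}/32\rfloor-1$, so that $q\ge\max\{1,M^{1/D}/96\}$. Draw $\xi$ uniformly from $[0,2]^D$ and set $\by=\Lambda(q\bx+\xi)$. For each fixed $\bx$, the vector $\by$ is uniform on $[0,1]^D$. Moreover,
\[
\|\bx\|^2=A(\bx)+q^{-2}\|\by\|^2,
\]
where $A$ is a sum of continuous piecewise affine functions of single coordinates, with kinks only where $qx_i+\xi_i\in\mathbb Z$. A first layer with at most $q+1$ ReLUs per coordinate makes $A$ and $\by$ affine functions of its outputs. It cuts the cube into at most $(q+1)^D$ boxes of side at most $1/q$.

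Split the coordinates into $\lceil D/b\rceil$ blocks $J$ of size at most $b=\max\{1,\lfloor\log_{16}R\rfloor\}$. By Lemma~\ref{lem:block} with $s=1$, each block has a fixed maximum $\varphi_J$ of at most $\min\{R,16^{|J|}\}$ affine functions with mean square error at most $C$ on $[0,1]^J$. When $R<16$ the blocks are singletons and a constant function serves. Add a constant to $\varphi_J$ so that its mean error is zero, and let
\[
f(\bx)=A(\bx)+q^{-2}\sum_J\varphi_J(\by_J).
\]
The $\varphi_J$ form the second layer. The term $A$ can be added to all pieces of one of them, so no skip connection is needed. There are at most $(16(q+1))^D\le M/2$ regions, and at most $M$ after thresholding.

For fixed $\bx$ the block errors are independent and have mean zero. Hence
\[
\E\big(f(\bx)-\|\bx\|^2\big)^2\le Cq^{-4}\lceil D/b\rceil\le C\Big(1+\frac D{\log R}\Big)M^{-4/D}.
\]
Lemma~\ref{lem:transfer} now gives Theorems~\ref{thm:main}(b) and~\ref{thm:class}(b). \qed

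\subsection{Proof of Theorem~\ref{thm:width} and Corollary~\ref{cor:class}: Width and Size}

\paragraph{Lower bounds.}
Consider a DN with two-piece units, and append the threshold unit in the case of classification. If its width is at most $n$, with $n\ge D$, then (F2) allows us to take $M=2(en/D)^{DL}$, and $\lambda\le L+1$. If it has $N$ units, we may take $M=2^{N+1}$, and $\lambda\le2+N/D$. We claim that for both tasks
\begin{equation}
\varepsilon\ge\frac{c\,M^{-2/D}}{\sqrt{\log(2\lambda)}}.
\label{eq:eps}
\end{equation}
For regression this is Theorem~\ref{thm:main}(a). For classification with $M>2^{D^2}$ it follows from $\varepsilon\ge2^{-D}$. For classification with $M\le2^{D^2}$ we have $2\lambda\le2(1+D)\le2^D$ and $M^{-2/(D-1)}\ge M^{-2/D}/8$, so Theorem~\ref{thm:class}(a) gives it.

With the first choice of $M$, inequality \eqref{eq:eps} gives
\[
n\ge\frac De\Big(\frac{c}{\varepsilon\sqrt{\log(2L+2)}}\Big)^{1/(2L)}\ge c\,D\,\varepsilon^{-1/(2L)}.
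\]
With the second, it gives
\[
\frac{2N}D\ge\log_2\frac1\varepsilon-\frac12\log_2\log\Big(4+\frac{2N}D\Big)-C.
\]
We may assume $2N/D\le\log_2(1/\varepsilon)$, since otherwise there is nothing to prove. Substituting this on the right gives the stated bound on $N$.

\paragraph{Upper bounds.}
We use the sawtooth construction of \cite{yarotsky,lu} with a random shift. Let $q\ge2$ be even. Put $w(y)=y(1-y)$, and let $w_q$ be its piecewise affine interpolant at the multiples of $1/q$. On $[0,1]$ we have $w(y)=w_q(y)+q^{-2}w(\Lambda(qy))$. Since $\Lambda(q\Lambda(u))=\Lambda(qu)$, iteration gives
\begin{equation}
w(y)=\sum_{j=0}^{L-1}q^{-2j}w_q\big(\Lambda(q^jy)\big)+q^{-2L}w\big(\Lambda(q^Ly)\big).
\label{eq:saw}
\end{equation}
Take $y_i=(x_i+\xi_i)/2$, with independent $\xi_i$ uniform on $[0,1]$. Then $x_i^2+4w(y_i)$ is affine in $x_i$. Define $f$ from the resulting expression for $\|\bx\|^2$ by replacing the last term of \eqref{eq:saw} with $q^{-2L}/6$ in each coordinate.

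Because $q$ is even, the variables $\Lambda(q^Ly_i)$ are independent and uniform on $[0,1]$ for each fixed $\bx$. At a uniform point, $w$ has mean $1/6$ and variance $1/180$. Hence
\[
\E\big(f(\bx)-\|\bx\|^2\big)^2\le D\,q^{-4L}.
\]
By Lemma~\ref{lem:transfer}, each task is solved to accuracy $\varepsilon$ once $q^{2L}\ge C/\varepsilon$.

On $[0,1]$, both $w_q(y)$ and $\Lambda(qy)$ are linear combinations of the $q$ ReLUs $\max\{y-i/q,0\}$, $0\le i<q$. One more ReLU per layer, biased to stay active, carries the running sum. So $L$ layers of width $Dq+1$ compute $f$, and some even $q\le C\varepsilon^{-1/(2L)}$ suffices.

For the number of units, take $q=2$ and use skip connections. On $[0,1]$ we have $\Lambda(2y)=2y-4\max\{y-\frac12,0\}$ and $w_2(y)=\Lambda(2y)/4$. So one ReLU per coordinate and layer suffices. This gives $N=DL$ with $L\le\frac12\log_2(1/\varepsilon)+C$. \qed

\end{document}
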